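# EXACT LIMITS OF SURE SCREENING UNDER ARBITRARY CONFOUNDING FOR RANDOMLY LOCATED DISCRETE PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Screening methods usually adjust for a confounder by smoothing over it or by fitting a factor model. We determine what is possible when the confounder is unrecorded and unrestricted. The $p$ predictors are discrete, every level has probability at least a known constant given the preceding predictors, and the positions of the active predictors are random. For a fixed number of active predictors and a finite-valued response, we find the exact worst-case limit of $n^{-1}\log p$. Below it, a model of bounded size retains every active predictor, including those that act only through interactions. Above it, every procedure with subexponential model size fails on a model whose confounder is finite-valued and recorded. For single-predictor effects on a bounded multivariate response, a weighted distance covariance retains signals of order $n^{-\kappa}$ when $\log p$ is a small multiple of $n^{1-\kappa}$. For one mean contrast and $\log n\ll\log p\ll n$, we obtain the exact signal threshold, which equals that of an unconfounded design, and the exact model size needed well above it. The optimal procedures take time exponential in $n$. A polynomial-time version covers $\log p$ up to a multiple of $n^{1-2\kappa}$.

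*Key words and phrases:* Confounding; Distance Covariance; Feature Screening; Interaction; Model Free; Ultrahigh Dimension.

## 1. Introduction

A genetic variant and a trait are often both related to ancestry, age or environment. Such confounders create associations for inactive variants and can erase the association of an active one. They may be numerous, and many are never recorded. One would like to reduce a very large set of variants to a short list containing all the active ones, without a model for the trait or for the confounding.

Sure independence screening began with Fan and Lv (2008) and was made model-free by Li et al. (2012). Wen et al. (2018) brought confounders into it by ranking the conditional distance correlation of Wang et al. (2015). Their method smooths over a recorded confounder under a Lipschitz condition. They left two problems open: how to choose the model size, and how to recover, without a model, predictors that are marginally unrelated to the response. The stepwise methods of Zhong and Zhu (2015) and Azadkia and Chatterjee (2021) address the second problem, but not hidden confounding. For a single conditional independence test, some restriction such as smoothness is unavoidable (Shah and Peters, 2020; Neykov et al., 2021).

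Another line of work learns hidden confounders from the predictors themselves. It uses principal components, factor models, finite mixtures or dense linear confounding (Price et al., 2006; Wang and Blei, 2019; Ćevid et al., 2020; Saha et al., 2026; Xu et al., 2026). Without added assumptions, individual effects are not identified (D'Amour, 2019). Miao et al. (2023) and Grimmer et al. (2023) study assumptions under which they are.

In this paper, we place no restriction on the confounder. We require instead that the predictors be discrete, that each retain some randomness given the earlier ones, and that the active positions be random. The propensities of the predictors cannot be estimated in this generality. However, the true propensities pass certain checks that involve only the predictor matrix and hold for all possible outcomes at once. Any surrogate that passes the same checks can be used in their place.

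Our main result is the exact dimension exponent for retaining a fixed number of active predictors of a finite-valued response. It is positive whenever each of these predictors affects the interventional law of the response, even if only through an interaction. In the worst case, arbitrary hidden confounding and dependence among the predictors together cost no more than one recorded finite-valued confounder. For weak effects, we give a weighted distance covariance with the optimal dimension range. For a mean contrast, we find the exact signal threshold and model size.

The closest exact thresholds concern sparse recovery with independently generated predictors (Aksoylar et al., 2017; Scarlett and Cevher, 2017) and list decoding for arbitrarily varying channels (Csiszár and Narayan, 1988; Hughes, 1997; Nitinawarat, 2013). In the latter the code is designed, whereas our predictors have an unknown dependent law. We borrow the packing argument from that literature, induction on the degree from Kim and Vu (2000), and the idea of forecasts built to pass checks from Vovk et al. (2005). Our weights follow Chen et al. (2020), who optimize weights against worst-case values under a known sampling law and use Grothendieck-type bounds. Comparing optimized with oracle weights is as in Hirshberg and Wager (2021). Weighted distance covariance appears in Huling et al. (2024), and random supports with arbitrary linear designs appear in Chandrasekaran et al. (2025).

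Section 2 describes the procedures and Section 3 states the theorems. Section 4 works out three examples, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2. Screening using Surrogate Propensities

### 2.1 Setting

Let $X=(X_1,\dots,X_p)$ have coordinates in a set $\mathcal X$ of $K\ge2$ levels, and let $Z$ denote the recorded covariates, if any. Each subject has a random response surface $F:\mathcal X^s\to\mathcal Y$. Here $F(x)$ is the response that would result from setting the $s$ active predictors to $x$. If their positions are $r_1,\dots,r_s$, the observed response is
$$Y=F(X_{r_1},\dots,X_{r_s}).$$
The triples $(X_i,Z_i,F_i)$, $i=1,\dots,n$, are independent and identically distributed, and we observe $(X_i,Z_i,Y_i)$. The surface $F$ may depend on $(X,Z)$ in any way, so every hidden confounder is allowed.

Fix $0<\eta\le1/K$, and let $\mathcal E$ be the set of laws $e$ on $\mathcal X$ with $\min_xe(x)\ge\eta$. The unknown propensities are
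$$e_{ir}(x)=\mathrm{pr}(X_{ir}=x\mid X_{i1},\dots,X_{i,r-1}).$$
Logarithms are natural.

### 2.2 Joint screening

Let $\mathcal Y$ be finite, and fix $R>0$ and a tolerance $\gamma>0$. Choose a finite set $\mathcal E_\gamma\subset\mathcal E$ such that each $e\in\mathcal E$ satisfies $e\le\exp(\gamma/4)\,g$ for some $g\in\mathcal E_\gamma$. We attach a surrogate propensity $g_{ir}\in\mathcal E_\gamma$ to every entry $X_{ir}$.

Given an array $a=(a_1,\dots,a_n)$ and $T\subseteq\{1,\dots,p\}$, let $\hat P$ and $\hat E$ refer to the empirical law of $(a_i,g_{iT},X_{iT})$. For $B\subseteq T$, define
$$D_{B|T}(a)=\hat E\log\frac{\hat P(X_B\mid X_{T\setminus B},g_T,a)}{\prod_{r\in B}g_r(X_r)},\qquad S_T(a)=\min_{B\subseteq T}\{D_{B|T}(a)-|B|(R+\gamma)\},$$
where $D_{\emptyset|T}=0$. Thus $S_T\le0$ and $S_\emptyset=0$. Write $D_r=D_{\{r\}|\{r\}}$. These quantities depend on $a$ only through the partition of the subjects that it induces. An array with at most $Q$ distinct values is therefore identified with an element of $[Q]^n$, where $[Q]=\{1,\dots,Q\}$.

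Put
$$Q_l=|\mathcal Y|^{K^s}(K|\mathcal E_\gamma|)^{s-l},\qquad M=4(2+\log Q_0)/\gamma,\qquad\lambda=n\gamma/4,\qquad\nu=1+pe^{-\lambda}.$$
For $0\le l\le s$ and $a\in[Q_l]^n$, let $G_{t,l}(a)=\sum_{r\le t}h_{r,l}(a)$, where
$$h_{t,0}(a)=\nu^{-1}1\{D_t(a)>\gamma\},\qquad h_{t,l}(a)=M^{1-l}\sum_{|T|=l,\ \max T=t}e^{nS_T(a)}\quad(l\ge1).$$
For $t=1,\dots,p$ in turn, choose the column $g_t\in\mathcal E_\gamma^n$ to minimize
$$\Phi_t=\sum_{l=0}^s\ \sum_{a\in[Q_l]^n}\exp\{\lambda G_{t,l}(a)\},$$
with a fixed rule for ties. This step uses only the predictors. The selected model is
$$\hat{\mathcal M}=\bigcup\{T:|T|=s,\ S_T(Y)=0\},$$
truncated arbitrarily if it has more than $sM^s$ elements. If only an upper bound on $s$ is known, take the union over the possible values.

### 2.3 Weighted distance covariance

For weak effects we use surrogate inverse propensities. Fix a nonzero $c\in\mathbb R^{\mathcal X}$, and set
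$$\beta=\max_x|c_x|/\eta,\qquad v=\max_{e\in\mathcal E}\sum_xc_x^2/e(x).$$
Then $\sum_x|c_x|\le\beta$ and $v\le\beta^2$. For weights $w\in[-\beta,\beta]^{n\times p}$ and an array $y=\{y_i(x)\}$, the imbalance of predictor $r$ is
$$\Delta_r(y)=\frac1n\sum_{i=1}^n\Big\{w_{ir}\,y_i(X_{ir})-\sum_xc_x\,y_i(x)\Big\}.$$
Let $\Lambda_k(w)$ be the maximum, over real arrays with entries in $[-1,1]$, of the average of the $k$ largest $|\Delta_r(y)|$. Define $\Lambda_k^\circ(w)$ in the same way using only arrays that are constant in $x$. Put
$$b_k(m)=\Big(\frac{2v}{\pi k}\Big)^{1/2}+(2vL)^{1/2}+16\beta\Big\{L+\frac{\log(ek)}k\Big\},\qquad L=\frac{\log(4ep/k)}n+\frac{2\log p}{nk}+\frac{\log m}k,$$
and write $b_k=b_k(2^K)$ and $b_k^\circ=b_k(1)$. We consider two choices of $w$.

- The *minimax weights* minimize $\max_{k\le p}\max\{\Lambda_k/b_k,\ \Lambda_k^\circ/b_k^\circ\}$. This is a linear program with exponentially many constraints.
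- The *sequential weights* are chosen one column at a time. With $\delta_{ir}(x)=w_{ir}1(X_{ir}=x)-c_x$ and $\langle\delta_r,\delta_t\rangle=n^{-1}\sum_{i,x}\delta_{ir}(x)\delta_{it}(x)$, column $r$ minimizes $\max_{t<r}|\langle\delta_r,\delta_t\rangle|$. This takes $p$ linear programs of polynomial size.

Now let $\mathcal X$ and $V=(Y,Z)$ be Euclidean, take $c_x=1/K$, and let $\xi,\xi'$ be independent and uniform on $\mathcal X$. Define
$$k_X(x,x')=E|x-\xi|+E|x'-\xi|-|x-x'|-E|\xi-\xi'|,\qquad k_V(u,u')=|u|+|u'|-|u-u'|.$$
The set $\hat{\mathcal M}_d$ consists of the $d$ predictors with the largest values of
$$\hat\rho_r=n^{-2}\sum_{i,l}w_{ir}w_{lr}\,k_X(X_{ir},X_{lr})\,k_V(V_i,V_l).$$

Let $V_j(x)$ be the value of $(Y,Z)$ when the $j$th argument of $F$ is set to $x$. The signal of the $j$th active predictor is the squared distance covariance
$$\rho_j=\mathrm{dCov}^2\{\xi,V_j(\xi)\},$$
with $\xi$ independent of the subject and the other positions held fixed. It vanishes exactly when the level $x$ has no effect on the law of the response given $Z$. Suppose that $F,X_1,\dots,X_p$ are independent given $Z$ and all levels have positive conditional probability. Then $\{r_j:\rho_j>0\}$ is the active set of Wen et al. (2018).

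## 3. Theoretical Properties

We use the following conditions, of which (C3) is needed only in Theorem 2.

**(C1)** Almost surely, $e_{ir}\in\mathcal E$ for every $r$.

**(C2)** The positions $r_1,\dots,r_s$ are distinct and independent of $\{(X_i,Z_i,F_i)\}_{i\le n}$. For a constant $\Gamma$, $\mathrm{pr}(r_j=r\mid r_l,\ l\ne j)\le\Gamma/p$ for all $j$ and $r$.

**(C3)** The diameter of $\mathcal X$ is at most one, and $|(F(x),Z)|\le1$ for all $x$.

Condition (C1) is the unpredictability condition of Santha and Vazirani (1986). It holds when the predictors are independent, with laws in $\mathcal E$, given a variable of any dimension. It also holds for Markov chains with transition laws in $\mathcal E$. It excludes rare levels and near-duplicate predictors. Condition (C3) can be arranged by a bounded injective transformation.

Condition (C2) holds for uniformly drawn positions when $p\ge2s$. If the predictors are exchangeable given $(Z,F)$, the positions may be fixed, because shuffling the columns then produces (C2). Some condition of this kind is necessary. Take independent fair binary predictors, $s=1$, and $F(x)=1(x=1,X_{r_1}=0)$. The effect is large, yet $Y=0$ whatever $r_1$ is.

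For finite $\mathcal Y$, let $W(y\mid x)=\mathrm{pr}\{F(x)=y\}$ be the interventional law. A *finite confounder for $W$* consists of a finite-valued variable $U$, laws $e_1^u,\dots,e_s^u\in\mathcal E$, and conditional laws $W^u$ with $EW^U=W$. Given $U=u$, draw $\xi_j\sim e_j^u$ independently and then $Y\sim W^u(\cdot\mid\xi_1,\dots,\xi_s)$. Define
$$\mathcal C(W)=\inf\ \min_{\emptyset\ne B\subseteq[s]}\frac{I(\xi_B;Y\mid\xi_{B^c},U)}{|B|},\tag{3.1}$$
where $I$ is conditional mutual information and the infimum is over finite confounders for $W$.

**Theorem 1.** *Fix $K$, $s$, $\eta$, $\Gamma$, a finite set $\mathcal Y$, and $R,\delta>0$.*

*(a) There are $\gamma,c_1,C_1>0$ such that the following holds for all large $n$ and all $p\le e^{nR}$. In every model satisfying (C1), (C2) and $\mathcal C(W)\ge R+\delta$,*
$$\mathrm{pr}\big(\{r_1,\dots,r_s\}\subseteq\hat{\mathcal M}\big)\ge1-C_1(p^{-1}+e^{-c_1n}).$$
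*The size of $\hat{\mathcal M}$ is at most $sM^s$, which does not depend on $n$ or $p$. Its computation takes $e^{O(n)}p^s$ operations.*

*(b) Suppose that $\mathcal C(W)<R$, $n^{-1}\log p\to R$ and $\Gamma\ge2s$. There are models with interventional law $W$ that satisfy (C1) and (C2), in which $F,X_1,\dots,X_p$ are independent given a recorded finite-valued confounder, and for which the following holds. Every procedure selecting $e^{o(n)}$ predictors retains all of $r_1,\dots,r_s$ with probability tending to zero.*

Thus $\mathcal C(W)$ is the exact worst-case exponent for each interventional law, and the procedure attaining it does not need to know $W$. When $\log p$ is proportional to $n$, its running time is polynomial in $p$, though of high degree.

Let $t_j$ be the largest total variation distance between $W(\cdot\mid x)$ and $W(\cdot\mid x')$ over pairs $x,x'$ that differ only in coordinate $j$. We show in the Appendix that
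$$\mathcal C(W)\ge s^{-1}\eta^s\min_jt_j^2,\tag{3.2}$$
and that $\mathcal C(W)=0$ if some $t_j=0$. No marginal signal is therefore needed. A general multivariate response can be discretized, and effects that change sign with $Z$ are covered by appending a discretized $Z$ to the response.

The next theorem allows the signals to vanish and $s$ to be unknown and growing. Set $\tau_d=2b_d$ for the minimax weights, and
$$\tau_d=\beta K^{1/2}\{4/d+6(n^{-1}\log p)^{1/2}\}^{1/2}$$
for the sequential weights.

**Theorem 2.** *Under (C1)–(C3), for either choice of weights, $1\le d\le p$ and $\epsilon\ge8\tau_d$,*
$$\mathrm{pr}\big(r_j\in\hat{\mathcal M}_d\text{ for every }j\text{ with }\rho_j\ge\epsilon^2\big)\ge1-2p^{-2}-(\Gamma+2)sd/p.$$

Suppose that the signals are at least a constant times $n^{-\kappa}$, with $0\le\kappa<1$, and take $d$ to be a large multiple of $n^\kappa$. If $sd=o(p)$, the minimax weights give sure screening whenever $\log p$ is at most a small multiple of $n^{1-\kappa}$. The sequential weights do so up to a small multiple of $n^{1-2\kappa}$ when $\kappa<1/2$. For comparison, the uniform bound of Wen et al. (2018) is informative for $\log p=o(n^{(1-2\kappa)/3})$. The results are not nested, since theirs concerns fixed positions and allows continuous predictors.

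For exact constants, take $s=1$, no recorded covariates, $\mathcal Y=[-1,1]$, and a contrast with $\sum_xc_x=0$. The effect is $\theta=\sum_xc_xEF(x)$. Let $\mathrm{pr}_r$ denote probability when $r_1=r$, and define
$$\mathcal N(\epsilon,d)=\inf_{\tilde{\mathcal M}}\ \sup\ \sum_{r=1}^p\mathrm{pr}_r(r\notin\tilde{\mathcal M}).$$
The infimum is over all procedures, possibly randomized, that select at most $d$ predictors. The supremum is over laws of $(X,F)$ with (C1) and $|\theta|\ge\epsilon$. So $\mathcal N$ counts the positions at which an effect would be missed, and $\mathcal N/p$ is the minimax miss probability for a uniform position. Put
$$\epsilon_0=(2v\log p/n)^{1/2},\qquad k_0=\frac{2v}{\pi\epsilon^2}.$$

**Theorem 3.** *Fix $K$, $\eta$ and $c$. Suppose that $\log n=o(\log p)$, $\log p=o(n)$, $\log d=o(\log p)$ and $\epsilon\to0$.*

*(a) Let $d\log p/n\to\infty$. Then $\mathcal N/p\to0$ if $\liminf\epsilon/\epsilon_0>1$, and $\mathcal N/p\to1$ if $\limsup\epsilon/\epsilon_0<1$. The second conclusion holds even for independent, unconfounded predictors.*

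*(b) If $\epsilon/\epsilon_0\to\infty$ and $d/k_0\to a\in(0,\infty)$, then $\mathcal N/p\to\max(1-a,0)$.*

*(c) If $\epsilon/\epsilon_0\to\infty$ and $d/k_0\to\infty$, then $\{1-o(1)\}k_0\le\mathcal N\le C_2k_0$, where $C_2$ depends only on $K$, $\eta$ and $c$.*

By part (a), arbitrary confounding leaves the signal threshold unchanged, including its constant. The lower bound uses a binary response with $\rho_1$ proportional to $\theta^2$, so the exponent $1-\kappa$ above is optimal. Part (b) settles the choice of model size in this setting. Part (c) measures how much is asked by (C2): out of all $p$ positions, the number at which an effect can be hidden is of order $\epsilon^{-2}$.

## 4. Illustrative Examples

**EXAMPLE 1** Let $U$ be an unrecorded fair sign. Given $U$, let $F,X_1,\dots,X_p$ be independent and sign-valued, with $E(X_r\mid U)=U/2$ and $E\{F(x)\mid U\}=(x-2U)/3$. Then $E(YX_{r_1})=0$, while $E(YX_r)=-1/4$ for every other $r$. The active predictor is the only one independent of $Y$, so marginal distance correlation ranks it last in the population. Here $\eta=1/4$ and $t_1=1/3$, so (3.2) gives $\mathcal C(W)\ge1/36$. The same guarantee holds under any other confounder that preserves (C1), (C2) and $W$.

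**EXAMPLE 2** Let the predictors be binary and let $F(x)$ be the parity of $x_1,\dots,x_s$. Since $W$ is deterministic, $W^u=W$ for every $u$. The information in (3.1) is the conditional entropy of the parity of $\xi_B$, which is smallest when every level probability is $\eta$ or $1-\eta$. With $H_2$ the binary entropy,
$$\mathcal C(W)=\min_{1\le l\le s}\frac1l\,H_2\Big\{\frac{1-(1-2\eta)^l}2\Big\}.$$
This is the exact worst-case exponent for a pure interaction over all designs satisfying (C1).

**EXAMPLE 3** For binary predictors and $\theta=EF(1)-EF(0)$, we have $v=\{\eta(1-\eta)\}^{-1}$. In the regime of Theorem 3, the customary choice $d=\lceil n/\log n\rceil$ attains the threshold $[2\log p/\{n\eta(1-\eta)\}]^{1/2}$. For vanishing effects $\epsilon$ of larger order, the smallest adequate model size is asymptotically $2/\{\pi\eta(1-\eta)\epsilon^2\}$.

## 5. Discussion

Under (C1) and (C2), screening requires neither a record of the confounder nor a model for it. The output is a list that contains the active predictors. It does not certify that any member is causal, and Theorem 3(b) shows that spurious members are unavoidable.

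Several questions remain. The exponent $\mathcal C(W)$ is a worst case over designs, and a particular design may allow more. The procedure of Theorem 1 establishes a limit and is not practical. Theorem 2 treats one predictor at a time and can miss pure interactions. We do not know whether the range $\log p\asymp n^{1-\kappa}$ can be reached in polynomial time for $\kappa>0$. Continuous predictors and very strong local dependence are not covered.

## Appendix: Proofs

Let $\mathcal F_t$ be generated by the first $t$ columns of the predictor matrix. Given $\mathcal F_{t-1}$, the entries $X_{it}$ are independent across $i$, with laws $e_{it}$.

### A.1 Proof of Theorem 1(a)

*Step 1: One column.* Let $g_{it}^*\in\mathcal E_\gamma$ be an $\mathcal F_{t-1}$-measurable choice with $e_{it}\le\exp(\gamma/4)g_{it}^*$. Use $g_t^*$ as column $t$ of the surrogates, and let $a$ be an $\mathcal F_{t-1}$-measurable array with at most $Q_0$ values. Then
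$$e^{nD_t(a)}\le\sum_q\prod_{i=1}^n\frac{q(X_{it}\mid g_{it}^*,a_i)}{g_{it}^*(X_{it})},$$
where $q$ ranges over all possible empirical conditional laws. There are at most $(n+1)^{KQ_0|\mathcal E_\gamma|}$ of these, and each product has conditional mean at most $e^{n\gamma/4}$. Hence, for large $n$,
$$E\{e^{nD_t(a)}\mid\mathcal F_{t-1}\}\le e^{n\gamma/2}.\tag{A.1}$$

*Step 2: The surrogates pass the checks.* Let $|T|=l\ge1$, $t=\max T$ and $T'=T\setminus\{t\}$. For $B\subseteq T'$, the definition and the chain rule give
$$D_{B|T}(a)=D_{B|T'}(a,g_t,X_t),\qquad D_{B\cup\{t\}|T}(a)=D_{B|T'}(a,g_t)+D_t(a,g_{T'},X_{T'}).$$
Therefore
$$S_T(a)=\min\big\{S_{T'}(a,g_t,X_t),\ \ S_{T'}(a,g_t)+D_t(a,g_{T'},X_{T'})-R-\gamma\big\}.\tag{A.2}$$
If $a\in[Q_l]^n$, then $(a,g_t,X_t)$ and $(a,g_t)$ have at most $Q_{l-1}$ values, and $(a,g_{T'},X_{T'})$ has at most $Q_0$.

Work on the $\mathcal F_{t-1}$-measurable event $\{\Phi_{t-1}\le e^{\lambda M}\}$. There every $G_{t-1,l}(a)$ is at most $M$, so
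$$\sum_{T'\subseteq[t-1],\ |T'|=l-1}e^{nS_{T'}(a')}\le M^{l-1}\qquad\text{for all }a'\in[Q_{l-1}]^n.\tag{A.3}$$
For $l=1$ this holds because the sum equals one.

Consider the candidate $g_t=g_t^*$. The first term in (A.2), together with (A.3), gives $h_{t,l}(a)\le1$. In the second term, $S_{T'}(a,g_t^*)$ and the array $(a,g_{T'},X_{T'})$ are $\mathcal F_{t-1}$-measurable. So (A.1), (A.3) and $p\le e^{nR}$ give
$$E\{h_{t,l}(a)\mid\mathcal F_{t-1}\}\le e^{n\gamma/2-n(R+\gamma)}\le e^{-\lambda}/p.$$
For $l=0$, we have $h_{t,0}\le1$. By (A.1) and Markov's inequality, its conditional mean is at most $e^{-2\lambda}/\nu\le e^{-\lambda}/p$.

Now $e^{\lambda h}\le1+e^\lambda h$ for $0\le h\le1$, and the chosen column does at least as well as $g_t^*$. Thus, on the event above,
$$E(\Phi_t\mid\mathcal F_{t-1})\le(1+1/p)\Phi_{t-1}.$$
Stop when $\Phi_t$ first exceeds $e^{\lambda M}$. Since $\Phi_0\le(s+1)Q_0^n$, the probability of stopping by time $p$ is at most $e(s+1)Q_0^ne^{-\lambda M}$, which is at most $e^{-n}$ for large $n$. Outside this event:

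(i) at most $M^s$ sets $T$ of size $s$ have $S_T(Y)=0$, so no truncation occurs;

(ii) for every array $a$ with at most $Q_0$ values, at most $M\nu$ predictors have $D_r(a)>\gamma$.

*Step 3: The active set is selected.* Let $a^{(j)}$ be the array with entries $(F_i;\ g_{ir_l},X_{ir_l},\ l\ne j)$. It has at most $Q_0$ values and does not involve $r_j$. By (C2) and (ii), except with further probability $s\Gamma M\nu/p$,
$$D_{r_j}(a^{(j)})\le\gamma\qquad(j=1,\dots,s).\tag{A.4}$$
Let $\hat W(\cdot\mid x)$ be the empirical law of $F_i(x)$. By Hoeffding's inequality, except with probability $K^s2^{|\mathcal Y|}e^{-2n\gamma^2}$, it is within total variation $\gamma$ of $W(\cdot\mid x)$ for every $x$. Assume both events.

Write $T=\{r_1,\dots,r_s\}$, $U=(g_{r_1},\dots,g_{r_s})$ and $\xi=(X_{r_1},\dots,X_{r_s})$. Let $\hat P$ be the empirical law of $(F,U,\xi)$, and define
$$P^\circ(F,U,\xi)=\hat P(F,U)\prod_jg_{r_j}(\xi_j).$$
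By the chain rule, and because conditioning reduces entropy,
$$\mathrm{KL}(\hat P\,\|\,P^\circ)\le\sum_j\hat E\log\frac{\hat P(\xi_j\mid F,U,\xi_l,\ l\ne j)}{g_{r_j}(\xi_j)}=\sum_jD_{r_j}(a^{(j)})\le s\gamma.$$
Pinsker's inequality bounds their total variation distance by $(s\gamma/2)^{1/2}$.

Under $P^\circ$, the triple $(U,\xi,F(\xi))$ arises from a finite confounder for $\hat W$. For each $x$, a maximal coupling gives a Markov kernel that maps $\hat W(\cdot\mid x)$ to $W(\cdot\mid x)$ and changes its argument with probability at most $\gamma$. Pass $F(\xi)$ through the kernel indexed by $\xi$. Since $F$ and $\xi$ may be dependent through $U$, we bound the probability of a change by the sum over $x$, which is at most $K^s\gamma$. We obtain a law $P'$ of $(U,\xi,Y)$ that arises from a finite confounder for $W$. Its total variation distance from the empirical law of $(U,\xi,Y)$ is at most $(s\gamma/2)^{1/2}+K^s\gamma$.

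Identify subsets of $T$ with subsets $B$ of $[s]$, and consider the functional
$$\Psi_B(P)=-H_P(\xi_B\mid\xi_{B^c},U,Y)-E_P\sum_{j\in B}\log g_{r_j}(\xi_j).$$
At the empirical law it equals $D_{B|T}(Y)$. At $P'$ it equals $I(\xi_B;Y\mid\xi_{B^c},U)$, which is at least $|B|\mathcal C(W)$.

If two laws are at $L_1$ distance $z<1$, the conditional entropies of a variable with at most $K^s$ values differ by at most $4z\log K^s+2H_2(z)$, whatever the conditioning alphabet (Alicki and Fannes, 2004). Also, $|\log g|\le\log(1/\eta)$. Hence
$$D_{B|T}(Y)\ge|B|(R+\delta)-\omega(\gamma),$$
where $\omega$ depends only on $K$, $s$ and $\eta$, and $\omega(\gamma)\to0$ as $\gamma\to0$. Choose $\gamma$ with $\gamma+\omega(\gamma)\le\delta$. Then $S_T(Y)=0$, so $T\subseteq\hat{\mathcal M}$.

Adding the three error probabilities proves the bound, since $\nu/p=p^{-1}+e^{-n\gamma/4}$. Each of the $p$ steps involves $e^{O(n)}$ candidate columns and arrays, and $O(p^{s-1})$ sets. This gives the operation count. ∎

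### A.2 Proof of Theorem 1(b) and of (3.2)

Choose a finite confounder for $W$ and a nonempty $B$ with $I_0=I(\xi_B;Y\mid\xi_{B^c},U)<|B|R$. Record $U$. Form $s$ blocks of $m=\lfloor p/s\rfloor$ predictors. Given $U$, draw independently the predictors of block $j$ from $e_j^U$, any remaining predictors uniformly, and each $F(x)$ from $W^U(\cdot\mid x)$. Draw $r_j$ uniformly from block $j$, independently over $j$. Then (C1) and (C2) hold.

Condition on $r_{B^c}$. Let $P_0$ be the law of the data when $Y$ is instead drawn from its conditional law given $U$ and the predictors at $r_{B^c}$. This law does not depend on $r_B$. For each $r_B$, the actual law has a density $e^\iota$ with respect to $P_0$. Under the actual law, $\iota$ is a sum of $n$ independent copies of a finite-valued variable with mean $I_0$. A set of size $d$ contains at most $d^{|B|}$ possible values of $r_B$. Averaging over $r_B$ therefore gives, for any procedure $\tilde{\mathcal M}$ and any $z$,
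$$\mathrm{pr}(r_j\in\tilde{\mathcal M}\text{ for all }j\in B)\le\mathrm{pr}(\iota>z)+e^z(d/m)^{|B|}.\tag{A.5}$$
With $z=n(I_0+|B|R)/2$, both terms tend to zero.

For (3.2), take $j\in B$ and a pair $x,x'$ attaining $t_j$. The chain rule and Pinsker's inequality give
$$I(\xi_B;Y\mid\xi_{B^c},U)\ge I(\xi_j;Y\mid U,\xi_l,\ l\ne j)\ge\eta^sE\big[\mathrm{TV}\{W^U(\cdot\mid x),W^U(\cdot\mid x')\}^2\big].$$
By Jensen's inequality, the last expectation is at least $t_j^2$. If $t_j=0$, a constant $U$ and $B=\{j\}$ give $\mathcal C(W)=0$. ∎

### A.3 Two lemmas for the weights

**Lemma 1.** *Let $\Xi$ be a sum of $k$ martingale differences, each bounded in absolute value by $b$ and with conditional variance at most $v\le b^2$. For $0<t\le1/b$,*
$$\log Ee^{t|\Xi|}\le t(2kv/\pi)^{1/2}+kvt^2/2+3kvbt^3+5bt\log(ek).$$

*Proof.* We use Lindeberg's replacement method. Let $N$ be standard normal. For $0\le j\le k$, put $\sigma_j^2=(k-j+1)v$ and $f_j(x)=E\exp(t|x+\sigma_jN|)$. Then $f_j\ge1$, $|f_j'|\le tf_j$ and $f_j(x+u)\le e^{t|u|}f_j(x)$. Moreover, $f_j''=t^2f_j+2t\varphi_j\ge0$, where $\varphi_j$ is the $N(0,\sigma_j^2)$ density. It follows that $|f_j'''|\le(t^3+t/\sigma_j^2)f_j$.

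Let $\zeta$ be the $j$th difference. Conditionally on the past, $E|\zeta|^3e^{t|\zeta|}\le e\,vb$. Also, $v^{3/2}E|N|^3e^{|N|}\le14vb$. Expand both $Ef_j(x+\zeta)$ and $f_{j-1}(x)=Ef_j(x+v^{1/2}N)$ to second order. Since $f_j''\ge0$ and $f_j\le f_{j-1}$,
$$Ef_j(x+\zeta)\le f_{j-1}(x)\exp\{3vb(t^3+t/\sigma_j^2)\}.$$
Iterating, and using $e^{t|x|}\le f_k(x)$, we obtain
$$\log Ee^{t|\Xi|}\le\log f_0(0)+3kvbt^3+3bt\log(ek).$$
With $z=t\sigma_0$, we have $f_0(0)=2e^{z^2/2}\mathrm{pr}(N\le z)$. Hence
$$\log f_0(0)\le z^2/2+z(2/\pi)^{1/2}\le kvt^2/2+t(2kv/\pi)^{1/2}+2bt.\qquad∎$$

**Lemma 2.** *Under (C1), with probability at least $1-2p^{-2}$, the minimax weights satisfy $\Lambda_k\le b_k$ and $\Lambda_k^\circ\le b_k^\circ$ for all $k$.*

*Proof.* It suffices to prove the bounds for the oracle weights $w_{ir}^*=c_{X_{ir}}/e_{ir}(X_{ir})$, which lie in $[-\beta,\beta]$. Fix a set $T$ of size $k$ and signs $\sigma_r$. For $f\in\{-1,1\}^{\mathcal X}$, put
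$$\Xi_i(f)=\sum_{r\in T}\sigma_r\Big\{w_{ir}^*f(X_{ir})-\sum_xc_xf(x)\Big\}.$$
Lemma 1 applies to $\Xi_i(f)$ with $b=2\beta$.

The maximum over $y$ of $n\sum_{r\in T}\sigma_r\Delta_r(y)$ equals $\sum_i\max_f|\Xi_i(f)|$. The inner maximum is over $m=2^K$ profiles for $\Lambda_k$, and over the $m=1$ profile $f\equiv1$ for $\Lambda_k^\circ$. The rows are independent, and $Ee^{t\max_f|\Xi_i(f)|}\le m\max_fEe^{t|\Xi_i(f)|}$. By Chernoff's bound, the sum exceeds $nku$ with probability at most $(4ep/k)^{-k}p^{-2}$, provided that
$$u\ge\Big(\frac{2v}{\pi k}\Big)^{1/2}+\frac Lt+\frac{vt}2+3vbt^2+\frac{5b\log(ek)}k.$$
Take $t=\min\{(2L/v)^{1/2},1/b\}$. The three middle terms then total at most $(2vL)^{1/2}+8bL$, so $u=b_k(m)$ is admissible. There are at most $(2ep/k)^k$ choices of $T$ and signs. Sum over these, over $k$, and over the two values of $m$. ∎

### A.4 Proof of Theorem 2

We first show that, with probability at least $1-2p^{-2}$, the following holds simultaneously for all arrays $y$ in the unit ball of a Hilbert space:
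$$\text{fewer than }d\text{ predictors have }\|\Delta_r(y)\|>\tau_d.\tag{A.6}$$

For the minimax weights, we use Grothendieck's inequality. It states that the maximum of $\sum a_{il}\langle u_i,u_l'\rangle$ over vectors of norm at most one is at most twice the maximum over signs (Krivine, 1979). Applied to the matrix $\{\delta_{ir}(x)/n\}$, with rows $(i,x)$ and columns $r\in T$, it gives $\sum_{r\in T}\|\Delta_r(y)\|\le2d\Lambda_d$ whenever $|T|=d$. Lemma 2 now yields (A.6).

For the sequential weights, condition on $\mathcal F_{r-1}$ and try the oracle weights in column $r$. For $t<r$, the product $\langle\delta_r,\delta_t\rangle$ is then a centered average of the independent variables $w_{ir}^*\delta_{it}(X_{ir})\in[-2\beta^2,2\beta^2]$. Put $\mu=6\beta^2(n^{-1}\log p)^{1/2}$. By Hoeffding's inequality and a union bound, with probability at least $1-p^{-2}$ the minimizing columns satisfy $|\langle\delta_r,\delta_t\rangle|\le\mu$ for all $t<r$. Since $\langle\delta_r,\delta_r\rangle\le4\beta^2$, the Gram matrix of any $d$ columns has norm at most $4\beta^2+d\mu$. Thus $\sum_{r\in T}\|\Delta_r(y)\|^2\le K(4\beta^2+d\mu)=d\tau_d^2$, which gives (A.6).

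The kernels $k_X$ and $k_V$ are positive semidefinite (Sejdinovic et al., 2013). Their feature maps satisfy $\sum_x\phi(x)=0$ and, by (C3), $\|\phi(x)\otimes\psi(V)\|\le2$. Furthermore,
$$\hat\rho_r^{1/2}=\Big\|n^{-1}\sum_iw_{ir}\,\phi(X_{ir})\otimes\psi(V_i)\Big\|,\qquad\rho_j^{1/2}=\big\|E\,\phi(\xi)\otimes\psi\{V_j(\xi)\}\big\|.$$
Apply (A.6) to $y_i(x)=\phi(x)\otimes\psi(V_i)/2$. It shows that fewer than $d$ predictors have $\hat\rho_r^{1/2}>2\tau_d$, so all of them belong to $\hat{\mathcal M}_d$.

Fix $j$ and condition on the other positions, which determine $\rho_j$. Suppose that $\rho_j\ge\epsilon^2$, which forces $\epsilon\le2$. The array $y_i(x)=\phi(x)\otimes\psi\{V_{ij}(x)\}$ does not involve $r_j$. By (C2), the probability that (A.6) holds and $\|\Delta_{r_j}(y)\|>2\tau_d$ is at most $\Gamma d/p$.

For independent centered Hilbert-valued variables of norm at most $b$, the norm of their average is at least $u$ with probability at most $2\exp\{-nu^2/(2b^2)\}$ (Pinelis, 1994). So, except with probability $2\exp(-n\epsilon^2/128)$, the average $(nK)^{-1}\sum_{i,x}y_i(x)$ is at distance less than $\epsilon/2$ from its mean. Outside these events,
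$$\hat\rho_{r_j}^{1/2}>\epsilon/2-2\tau_d\ge2\tau_d.$$

Finally, $v\ge1$ and $\beta\ge1$ when $c_x=1/K$. For either choice of weights, $8\tau_d\le\epsilon\le2$ then implies $n\epsilon^2/128\ge\log(p/d)$. Summing over $j$ completes the proof. ∎

### A.5 Proof of Theorem 3

*Upper bounds.* Use the minimax weights for the contrast $c$, and rank the absolute values of $\hat\theta_r=n^{-1}\sum_iw_{ir}Y_i$. Let $\theta_n=n^{-1}\sum_{i,x}c_xF_i(x)$. On the event of Lemma 2, two facts hold for every $k$.

1. Whatever the responses, fewer than $k$ predictors have $|\hat\theta_r|>b_k^\circ$. Indeed, $\hat\theta_r=\Delta_r(y)$ for $y_i(x)=Y_i$, because $\sum_xc_x=0$.
2. For all but fewer than $k$ positions $r$, the responses $Y_i=F_i(X_{ir})$ give $|\hat\theta_r-\theta_n|\le b_k$. Indeed, this difference is $\Delta_r(F)$.

For $k=\lceil p/n\rceil$ we have $b_k=o(\epsilon_0)$. Also, $\theta_n-\theta=O_P(n^{-1/2})$ uniformly over the models. So at a uniformly drawn position, $|\hat\theta_{r_1}|\ge\epsilon-o(\epsilon_0)$ with probability tending to one.

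In (a), $b_d^\circ\le\{1+o(1)\}\epsilon_0$, which proves the first claim.

In (b), fix $\gamma>0$ and let $d'=\lceil(1+\gamma)k_0\rceil$. Then $b_{d'}^\circ=\{(1+\gamma)^{-1/2}+o(1)\}\epsilon$, so the top $d'$ predictors contain $r_1$ with probability tending to one. Select $\min(d,d')$ of them at random, and let $\gamma\downarrow0$.

In (c), $b_d^\circ=o(\epsilon)$, and $b_k\le\epsilon/4$ for $k=\lceil Ck_0\rceil$ with $C$ a large constant. By Hoeffding's inequality, $|\theta_n-\theta|\le\epsilon/4$ except with probability $p^{-2}$, for large $n$. Hence $\mathcal N\le k+3/p$.

*Lower bounds.* Let $e^*\in\mathcal E$ attain $v$, and put $q(x)=c_x/e^*(x)$. Take the predictors to be independent with law $e^*$. Then $q(X_r)$ is bounded, with mean zero and variance $v$. Fix a small $\gamma>0$.

For (a), let $\theta=(1-\gamma)\epsilon_0$, which is eventually at least $\epsilon$. Let $F$ be independent of $X$, with $\mathrm{pr}\{F(x)=\pm1\}=\{1\pm\theta q(x)/v\}/2$. Its effect is $\theta$. Relative to independent fair responses, the log-likelihood ratio at position $r$ is
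$$\iota=\sum_i\log\{1+\theta Y_iq(X_{ir})/v\}.$$
Under $\mathrm{pr}_r$, it has mean $\{(1-\gamma)^2+o(1)\}\log p$ and variance $O(\log p)$. The argument for (A.5), with $z=(1-\gamma)\log p$, bounds the average retention probability by $o(1)+dp^{-\gamma}$. This tends to zero.

For (b) and (c), let $k=\lfloor(1-\gamma)k_0\rfloor$ and $f(u)=\tanh(Ju)$. For a set $T$ of $k$ predictors, define
$$F^\pm(x)=f\Big\{\frac{q(x)\pm\sum_{t\in T}q(X_t)}{(kv)^{1/2}}\Big\}.$$
A Taylor expansion in $q(x)$ and the central limit theorem show that both surfaces have effect $(v/k)^{1/2}\{Ef'(N)+o(1)\}$. As $J\to\infty$, $Ef'(N)=E\{Nf(N)\}\to(2/\pi)^{1/2}$. For a large fixed $J$, the effect is therefore eventually at least $\epsilon$. Draw $T$ uniformly, and draw the position $r$ uniformly and independently.

Under $F^+$, given $r\notin T$, the law of the data depends only on $T\cup\{r\}$, and $r$ is uniform on this set. Any procedure thus retains $r$ with probability at most $k/p+d/(k+1)$. Letting $\gamma\downarrow0$ proves the lower bound in (b).

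Under $F^-$, given $r\in T$, the term $q(X_r)$ cancels. The law of the data depends only on $T\setminus\{r\}$, and $r$ is uniform on the other $p-k+1$ positions. Hence $\mathcal N\ge k\{1-d/(p-k+1)\}$. Letting $\gamma\downarrow0$ proves the lower bound in (c). ∎
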